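# The Size of the Efficient Influence Function under Bivariate Right Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) compute an efficient influence function by perturbing the data distribution and applying the maximum likelihood mapping. For bivariate right-censored data they justify this on a fixed grid, and they conjecture that at a continuous distribution the information operator has a bounded inverse in supremum norm. We ask whether this inverse can be bounded using only a lower bound $\delta$ on the probability of being uncensored. We prove that it can, for all survival and censoring distributions, and that the best bound is $\exp\{(1/6+o(1))\delta^{-2}\}$ as $\delta\to0$. For univariate data the best bound is $2/\delta-1$. The same exponential gives the largest possible value of the efficient influence function of a survival probability, and the largest sensitivity of the maximum likelihood mapping to contamination. The upper bound proves the conjecture and yields an error bound for the numerical method that involves no grid. Finally, we show that the analogous conjecture for three survival times is false.

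## 1 Introduction

Let $T\in(0,\infty)^k$ be a vector of survival times with distribution $Q$, and let $C\in[0,\infty]^k$ be an independent vector of censoring times with distribution $G$. The data on one unit are
$$O=\big(\min(T_j,C_j),\,1\{T_j\le C_j\}:j=1,\dots,k\big)\sim P=P_{Q,G}.$$
We write $Qf=\int f\,dQ$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to $Q$, and $\|Q-Q'\|=\sup_{|f|\le1}|Qf-Q'f|$. Let $\pi(t)=G(C_j\ge t_j\text{ for all }j)$. Our only standing assumption is that, for some $\delta\in(0,1)$,
$$\pi(T)\ge\delta\quad Q\text{-almost surely}.\tag{1}$$

The score operator is $A_Qf(O)=E_Q(f(T)\mid O)$. It does not depend on $G$, and we compute it from a conditional distribution carried by the values of $T$ compatible with $O$. Its adjoint is $A_G^\top v(T)=E_G(v(O)\mid T)$. The information operator $I=I_{Q,G}=A_G^\top A_Q$ is self-adjoint on $L^2(Q)$, fixes constants, and satisfies $\langle If,f\rangle=P(A_Qf)^2\ge\delta\|f\|_2^2$. For a target parameter $\Psi(Q)=Qh$ with $|h|\le1$, such as a survival probability, the efficient influence function is
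$$D^*(P)=A_QI^{-1}h-Qh$$
(Bickel et al., 1993; van der Laan, 1996). Since $A_Qf=f(T)$ on uncensored observations, the essential supremum of $|D^*(P)|$ is within $1$ of $\|I^{-1}h\|_\infty$.

The $L^2$ bound does not tell us whether $D^*(P)$ is bounded. For $k=1$, as for monotone missing data (Robins et al., 1994), there is a formula for $I^{-1}$. For $\delta>1/2$ a Neumann series gives $\|I^{-1}h\|_\infty\le1/(2\delta-1)$. For $k=2$, van der Laan (1996) avoided the difficulty by censoring the singly censored observations further, so that each corresponds to a strip instead of a half-line. Quale et al. (2006) inverted the original operator numerically and found the inverse to be stable. Berrett (2024) and Xu et al. (2025) construct $L^2$ approximations in the related problem of nonmonotone missing data.

Van der Laan et al. (2015), followed by Carone et al. (2019), proposed to obtain $D^*(P)$ as a numerical derivative of the maximum likelihood (MLE) mapping. In Section 7 of the former article they conjecture that $I$ has a bounded inverse in supremum norm when $k=2$ and $Q$ has a density bounded away from zero on a rectangle. Without that result, they can validate their method only at a fixed discretization. They also leave open whether the discretized efficient influence function converges.

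The MLE at a perturbed distribution need not have a regular density. The useful bound is therefore one that is uniform in $Q$, which leads us to ask for the value of
$$\Lambda_k(\delta)=\sup\big\{\|I_{Q,G}^{-1}h\|_\infty:\ |h|\le1,\ (Q,G)\text{ satisfies (1)}\big\}.$$
The answer depends strongly on the dimension:
$$\Lambda_1(\delta)=\frac2\delta-1,\qquad \Lambda_2(\delta)=\exp\Big\{\frac{1+o(1)}{6\delta^2}\Big\},\qquad \Lambda_k(\delta)=\infty\quad(k\ge3,\ \delta<1/4).$$
The first equality follows from the classical formula. The second, together with finiteness of $\Lambda_2(\delta)$ for every $\delta>0$, is the main result of this article.

### 1.1 Organization of article

Section 2 inverts the bivariate information operator in five steps. Section 3 states the resulting bound and proves that its constant $1/6$ is exact. Section 4 applies the bound to the MLE mapping and to the numerical method. Section 5 treats three survival times, and Section 6 contains a discussion.

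## 2 General method for inverting the bivariate information operator

In this section $k=2$ and $(Q,G)$ is any pair satisfying (1). We first invert the part of $I$ that comes from uncensored and singly censored observations, and then restore the doubly censored ones.

### 2.1 Step I: Split the operator by type of observation

Let $R_c=(c_1,\infty)\times(c_2,\infty)$. We have $I=\pi+K_1+K_2+K$, where $\pi$ acts by multiplication,
$$\begin{aligned}
K_1f(t)&=\int 1\{c_1<t_1,\ c_2\ge t_2\}\,E_Q(f\mid T_1>c_1,T_2=t_2)\,dG(c),\\
Kf(t)&=\int 1_{R_c}(t)\,E_Q(f\mid T\in R_c)\,dG(c),
\end{aligned}$$
and $K_2$ is $K_1$ with the coordinates interchanged. These three operators are mixtures of orthogonal projections. Hence
$$B=\pi+K_1+K_2$$
is self-adjoint and $\langle Bf,f\rangle\ge\delta\|f\|_2^2$. We will also use
$$a(t)=G(C_2\ge t_2),\qquad b(t)=G(C_1\ge t_1).$$
Note that $a$ is constant on horizontal lines and $b$ is constant on vertical lines.

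### 2.2 Step II: Invert along a single direction

The following lemma applies the univariate inversion formula on each line.

**Lemma 1** *The operator $N_1=1-\pi(\pi+K_1)^{-1}$ is given by a nonnegative kernel on $\{\pi\ge\delta\}$. The measure $N_1(t,\cdot)$ is carried by the horizontal line through $t$ and has mass $1-\pi(t)/a(t)$. The same holds for $N_2=1-\pi(\pi+K_2)^{-1}$, with vertical lines and with $b$ in place of $a$.*

**Proof:** Fix $t_2$. For $0<v\le a$ let $c_v=\max\{x\in[0,\infty]:\pi(x,t_2)\ge v\}$. Then $t_1\le c_v$ if and only if $v\le\pi(t)$. Thus $v\mapsto c_v$ maps Lebesgue measure to $G(C_1\in\cdot\,,C_2\ge t_2)$. It follows that $\pi+K_1=\int_0^1\Pi_v\,dv$, where
$$\Pi_vf(t)=1\{v\le\pi(t)\}f(t)+1\{\pi(t)<v\le a(t)\}\,E_Q(f\mid T_2=t_2,\ \pi(T)<v).$$
The $\Pi_v$ are orthogonal projections with decreasing ranges, and $\Pi_v$ is the identity for $v\le\delta$. From $\Pi_v\Pi_{v'}=\Pi_{\max(v,v')}$ we obtain
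$$\int_\delta^1\Pi_v\,dv\int_\delta^1v^{-2}\Pi_v\,dv=\int_\delta^1(\delta^{-1}-\delta v^{-2})\Pi_v\,dv.$$
Multiplying out now verifies that
$$(\pi+K_1)^{-1}=\delta^{-1}-\int_\delta^1v^{-2}\Pi_v\,dv.\tag{2}$$
Consequently
$$N_1f(t)=\pi(t)\int_{\pi(t)}^{a(t)}v^{-2}E_Q(f\mid T_2=t_2,\ \pi(T)<v)\,dv.$$
On exceptional null sets we take the conditional distribution to be the point mass at $t$. This kernel has the stated properties, and the argument for $N_2$ is symmetric. □

For $k=1$ the same calculation gives (2) as a formula for $I^{-1}$, so $\Lambda_1(\delta)\le2/\delta-1$. Equality follows by taking $Q$ continuous and $G\{\infty\}=1-G\{0\}=\delta$.

### 2.3 Step III: Combine the two directions

We next use an alternating series of the kind that arises in estimation with known marginals (Bickel et al., 1991).

**Lemma 2** *For $|h|\le1$, define*
$$y_1=N_1h-N_1N_2h+N_1N_2N_1h-\cdots,$$
*and define $y_2$ by interchanging the indices. Then*
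$$B^{-1}h=(h-y_1-y_2)/\pi,\qquad\|B^{-1}h\|_\infty\le2\delta^{-2}.\tag{3}$$

**Proof:** Both kernels have mass at most $1-\delta$, so the series converge uniformly and $|y_j|\le(1-\delta)/\delta$. They satisfy $y_1=N_1(h-y_2)$ and $y_2=N_2(h-y_1)$. Put $f=(h-y_1-y_2)/\pi$. Then $\pi f=(1-N_1)(h-y_2)$, which means that $(\pi+K_1)f=h-y_2$. Hence $K_1f=y_1$. Similarly $K_2f=y_2$, and so $Bf=h$. □

### 2.4 Step IV: Bound the response to a quadrant by a winding number

Since $Kf$ is a mixture of quadrant indicators, we need a sharper version of (3) for $h=1_{R_c}$. The series in Lemma 2 average alternating sums along paths with horizontal and vertical steps. Such sums go back to Diliberto and Straus (1951). For a quadrant, the sum counts the turns of the path around $c$.

**Lemma 3** *Let $\eta=\delta^{1/3}$. There is a measurable function $\beta$ such that $\|B^{-1}1_{R_c}\|_\infty\le\beta(c)$ for all $c$, and*
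$$\bar\beta\equiv\int\beta\,dG\le\frac5\delta+\frac{(1+\eta)(1/6+\eta)}{\delta^2}.$$

**Proof:** Take $h=1_{R_c}$ in Lemma 2. Consider the killed Markov chain $t^0,\dots,t^L$ that uses $N_1$ and $N_2$ alternately, starting with $N_1$. Let $\ell_n$ be the probability of being killed at $t^n$. It equals $\pi(t^n)/a(t^n)$ before a horizontal step and $\pi(t^n)/b(t^n)$ before a vertical step. We have
$$y_1(t^0)=EZ,\qquad Z=\sum_{n=1}^L(-1)^{n-1}1_{R_c}(t^n),\qquad E\sum_{n=0}^L\ell_n=1.$$
The last equality holds because the chain is killed exactly once.

Divide the plane into quadrants NE $=R_c$, NW, SW and SE, according to whether $t_1>c_1$ and whether $t_2>c_2$. These form a cycle of length four. Each step stays in its quadrant or crosses one edge of this cycle. For any walk on a cycle, the net numbers of crossings of the edges, counted in a common direction, differ by at most one. Pairing the terms $n=1,2$, then $n=3,4$, and so on, shows that $Z$ is within one of the net number of crossings from NE to SE. Therefore each of the four edges is crossed at least $|Z|-2$ times.

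Put $F_j=G(C_j<c_j)$ and $S_j=G(C_j>c_j)$. Assign the cost $\ell_n+\eta\ell_{n+1}$ to the step from $t^n$ to $t^{n+1}$. A step between NE and NW has $a\le S_2$, so it costs at least $\delta/(S_2+\eta)$. Likewise a step between NE and SE costs at least $\delta/(S_1+\eta)$.

For a step between SW and SE, let $t$ be its endpoint in SW. Then $a(t)\le\pi(t)+F_1$. If $\pi(t)\le\eta$, then $\ell_n\ge\delta/(F_1+\eta)$. If $\pi(t)>\eta$, the killing probability at $t$ exceeds $\eta$, so the cost is at least $\eta^2=\delta/\eta$. In both cases the cost is at least $\delta/(F_1+\eta)$. Likewise a step between SW and NW costs at least $\delta/(F_2+\eta)$.

Define $H_j=H_j(c)$ by $H_j^{-1}=(F_j+\eta)^{-1}+(S_j+\eta)^{-1}$. Adding the costs gives
$$(|Z|-2)\,\delta\,(H_1^{-1}+H_2^{-1})\le(1+\eta)\sum_{n=0}^L\ell_n.$$
Taking expectations, and using $(H_1^{-1}+H_2^{-1})^{-1}\le(H_1+H_2)/4$, we find
$$|y_1|\le2+(1+\eta)(H_1+H_2)/(4\delta).$$
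The same bound holds for $y_2$. By (3) we may take
$$\beta(c)=\frac5\delta+\frac{(1+\eta)\{H_1(c)+H_2(c)\}}{2\delta^2}.$$

To integrate this function, represent $C_j$ as the quantile transform of a uniform variable $X$. At $c_j=C_j$ we have $F_j\le X$ and $S_j\le1-X$. Hence
$$H_j\le\frac{(X+\eta)(1-X+\eta)}{1+2\eta}\le X(1-X)+\eta.$$
Since $EX(1-X)=1/6$, the lemma follows. □

### 2.5 Step V: Restore the quadrants in order of decreasing probability

Let $|h|\le1$ and $f=I^{-1}h\in L^2(Q)$. Put $\mu(c)=Q(R_c)$ and $u(c)=E_Q(f\mid T\in R_c)$. Values of $c$ with $\mu(c)=0$ do not contribute to $K$ and are omitted from the integrals below. For $0<s\le1$ define
$$g_s=\int_{\mu\le s}u(c)1_{R_c}\,dG(c),\qquad V(s)=2\delta^{-2}+\int_{\mu>s}\beta|u|\,dG.$$
Because $\mu^{1/2}|u|\le\|f\|_2$, the number $V(s)$ is finite, and $g_s\to0$ in $L^2(Q)$ as $s\to0$. The equation $Bf=h-Kf$ and Lemmas 2 and 3 give
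$$f+B^{-1}g_s=B^{-1}h-\int_{\mu>s}u(c)B^{-1}1_{R_c}\,dG(c),\qquad \|f+B^{-1}g_s\|_\infty\le V(s).\tag{4}$$

Taking the inner product of (4) with $g_s$ yields
$$\int_{\mu\le s}\mu u^2\,dG+\langle B^{-1}g_s,g_s\rangle\le V(s)\int_{\mu\le s}\mu|u|\,dG.$$
We have $V|u|-u^2\le V^2/4$ and $\langle B^{-1}g_s,g_s\rangle\ge\delta\|B^{-1}g_s\|_2^2$. It follows that
$$\|B^{-1}g_s\|_2^2\le\frac{V(s)^2}{4\delta}\int_{\mu\le s}\mu\,dG.$$

Now take $s=2^{-i}$, $i=0,1,\dots$, and set
$$e_i^2=\frac1{2\delta s}\int_{\mu\le s}\mu\,dG,\qquad\beta_i=\int_{s/2<\mu\le s}\beta\,dG.$$
Then $\sum_i\beta_i\le\bar\beta$. Also $\sum_ie_i^2\le1/\delta$, because $\mu\sum_{i:\,2^i\le1/\mu}2^i\le2$. If $\mu(c)>s/2$, averaging (4) over $R_c$ gives
$$|u(c)|\le V(s)+\mu(c)^{-1/2}\|B^{-1}g_s\|_2\le V(s)(1+e_i).$$
Therefore
$$\frac{V(s/2)}{V(s)}\le1+\beta_i+\beta_ie_i\le(1+\beta_i)\big(1+\tfrac12\beta_i^{1/2}e_i\big).$$
We multiply these inequalities and apply the Cauchy–Schwarz inequality to $\sum_i\beta_i^{1/2}e_i$. Since $V(1)=2\delta^{-2}$, letting $s\to0$ in (4) gives
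$$\|f\|_\infty\le2\delta^{-2}\exp\Big\{\bar\beta+\tfrac12(\bar\beta/\delta)^{1/2}\Big\}.\tag{5}$$

## 3 Main theorems establishing the size of the inverse

Lemma 3 gives $\bar\beta\le\frac16\delta^{-2}+\frac{43}6\delta^{-5/3}\le\frac{22}3\delta^{-2}$. Substitution in (5) proves our first theorem.

**Theorem 1** *Let $k=2$. Assume*

**Positivity:** *the pair $(Q,G)$ satisfies (1).*

*Then $I_{Q,G}$ is invertible on $L^\infty(Q)$, and for all $|h|\le1$,*
$$\|I_{Q,G}^{-1}h\|_\infty\le\frac2{\delta^2}\exp\Big\{\frac1{6\delta^2}+\frac9{\delta^{5/3}}\Big\}.$$

The essential supremum can be replaced by an actual supremum. Suppose $Q$ has a density that is positive on its supporting rectangle and integrable along every horizontal and vertical line. All the conditional expectations are then defined everywhere on the rectangle, and Lemmas 1–3 hold pointwise. The operator $B$ is one-to-one on bounded Borel functions, because $Bf=0$ implies $K_1f=-N_1K_2f$ and $K_2f=-N_2K_1f$. Moreover, $Kf$ is unaffected by changing $f$ on a null set. Thus, if $f$ solves $If=h$ almost everywhere, $B^{-1}(h-Kf)$ is the unique bounded function that solves it everywhere. Its supremum is at most $\sup_sV(s)$, so it obeys the same bound. This proves the conjecture of van der Laan et al. (2015).

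The leading term in the exponent is exact, even for a marginal survival probability.

**Theorem 2** *There are finitely supported pairs $(Q_\delta,G_\delta)$ satisfying (1), and functions $h_\delta(t)=1\{t_2>\tau_\delta\}$, such that $\delta^2\log\|I_{Q_\delta,G_\delta}^{-1}h_\delta\|_\infty\to1/6$ as $\delta\to0$. In particular,*
$$\lim_{\delta\to0}\delta^2\log\Lambda_2(\delta)=\frac16.$$

In view of Theorem 1 we only need a lower bound, which occupies the rest of this section.

### 3.1 Distributions with widely separated masses

Consider a finite list of distinct points in $\{\pi\ge\delta\}$. For a listed point $t$, let $\phi(t,c)$ be the first listed point compatible with the observation generated by $(T,C)=(t,c)$. Define
$$I_0f(t)=\int f(\phi(t,c))\,dG(c).$$

**Lemma 4** *The matrix $I_0$ is lower triangular and invertible. If $Q_\theta$ gives the $i$th point mass proportional to $\theta^i$, then $I_{Q_\theta,G}^{-1}\to I_0^{-1}$ as $\theta\to0$.*

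**Proof:** The point $\phi(t,c)$ is never later than $t$, and it equals $t$ with probability at least $\delta$. Conditionally on any subset of the list, $Q_\theta$ converges to the point mass at the first element of that subset. Thus $I_{Q_\theta,G}\to I_0$, and matrix inversion is continuous at $I_0$. □

It therefore suffices to build a list for which the solution of $I_0f=h$ is large. By triangularity, appending points does not change the values of $f$ already found.

### 3.2 Construction of the example

Fix $\xi\in(0,1/2)$. Constants in $O(\cdot)$ may depend on $\xi$, and $\delta$ is taken sufficiently small. Put
$$n=\lceil\delta^{-3}\rceil,\quad m=\lceil\delta^{-3/2}\rceil,\quad w=(1-\delta)/n,\quad j_0=\lceil\xi n\rceil,\quad j_1=\lfloor(1-\xi)n\rfloor.$$
Let $G$ put mass $\delta$ at $(n+2,n+2)$ and mass $w$ at each point $c^i=(i,n+1-i)$, $i=1,\dots,n$. For integers $0\le p,r\le n$, let $[p,r]$ denote the open box $(p,p+1)\times(n-r,n-r+1)$. For $t\in[p,r]$,
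$$t\in R_{c^i}\iff r<i\le p,\qquad\pi=\delta+w(r-p)_+,\qquad a=\delta+wr,\qquad b=\delta+w(n-p).\tag{6}$$

Let $h=1\{t_2>n\}$. Begin the list with a point in $[j_0,0]$. It will be the only point at which $h=1$, and it has $f=1$. Let $u_i$ be the value of $f$ at the first listed point in $R_{c^i}$. Thus $u_i=1$ for $i\le j_0$.

Call a coordinate of a new point *fresh* if no earlier point has the same value in that coordinate. A horizontal step from $s$ appends a point $t$ with $t_2=s_2$ and $t_1$ fresh. Vertical steps are defined symmetrically. A *path* starts with a point whose coordinates are both fresh, and alternates the two kinds of step. At each step, $s$ is then the only earlier point that shares a coordinate with $t$.

For $j=j_0,\dots,j_1-1$, stage $j$ uses the four boxes
$$\mathrm{NE}=[j,j-m],\quad\mathrm{NW}=[j-m,j-m],\quad\mathrm{SW}=[j-m,j],\quad\mathrm{SE}=[j,j].$$
It appends the following points, with the numbers of rounds chosen below.

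1. A path that starts in NW, makes many rounds in the order NW, SW, SE, NE, and stops at a point $s'$ in SW.
2. A path that starts in NW and makes many rounds in the opposite order. From NE it then steps vertically to $[j,j+1]$, and horizontally to a point $s''$ in $[j+1,j+1]$.
3. The point $z=(s''_1,s'_2)\in[j+1,j]$.

By (6), $z$ is the first point in $R_{c^{j+1}}$, so $u_{j+1}=f(z)$. Of the points on the two paths, only those in NE belong to any $R_{c^i}$.

### 3.3 Growth of the solution

Assume inductively that $u_i>0$ for $i\le j$. Write $x=j/n$ and $U=w\sum_{j-m<i\le j}u_i$. On both paths of stage $j$, (6) gives
$$\pi=\delta+O(\delta^{3/2}),\qquad a=x+O(\delta),\qquad b=1-x+O(\delta).$$

At the first point of either path, $f=0$. Consider a horizontal step from $s$ to $t$. If $c_1\ge t_1$, then $\phi(t,c)=t$, because $t_1$ is fresh. If $c_1<t_1$ and $c_2\ge t_2$, then $\phi(t,c)$ equals $s$ when $c_1<s_1$ and equals $t$ otherwise. The equation $I_0f(t)=0$ is therefore
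$$\big\{b(t)+(\pi(s)-\pi(t))_+\big\}f(t)+\big\{a(s)-\max(\pi(s),\pi(t))\big\}f(s)+U1_{\mathrm{NE}}(t)=0.$$
For a vertical step, $a$ and $b$ are interchanged.

Put $y=bf$ at points entered horizontally, $y=af$ at points entered vertically, and $y=0$ at the first point of a path. For a horizontal step we obtain
$$y(t)=-\big\{1-\delta/x+O(\delta^{3/2})\big\}y(s)-\big\{1+O(\delta^{3/2})\big\}U1_{\mathrm{NE}}(t).\tag{7}$$
For a vertical step, $x$ is replaced by $1-x$.

The exact coefficients in (7) depend only on the boxes involved. Along either path, successive values of $y$ in NE are thus iterates of a single affine map. Its slope is
$$1-\frac{2\delta}{x(1-x)}+O(\delta^{3/2})\in(0,1),$$
and its intercept is $-\{1+O(\delta^{3/2})\}U$. After sufficiently many rounds, the value in NE is
$$-\big\{1+O(\delta^{1/2})\big\}\frac{x(1-x)}{2\delta}\,U.\tag{8}$$
Each of $s'$ and $s''$ comes two steps after a visit to NE. By (7), both $y(s')$ and $y(s'')$ are also of the form (8).

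The only earlier points that share a coordinate with $z$ are $s'$ and $s''$. The equation $I_0f(z)=0$ reads
$$\{\delta+(m+1)w\}\,u_{j+1}+(j-m)w\,f(s')+(n-j-1)w\,f(s'')=0.$$
We conclude that
$$u_{j+1}=\rho_j\sum_{j-m<i\le j}u_i>0,\qquad\rho_j=\big\{1+O(\delta^{1/2})\big\}\frac{x(1-x)\,w}{\delta^2}.$$
In particular, $\rho_j$ is of order $\delta$ uniformly in $j$, and $m\min_j\rho_j\to\infty$.

Let $W_j=\sum_{j_0\le i\le j}u_i$, with $W_j=0$ for $j<j_0$. Then $W_{j+1}\ge W_j+\rho_j(W_j-W_{j-m})$. We claim that
$$W_{j+1}\ge\{1+(1-\xi)\rho_j\}W_j.$$
If $j-m<j_0$, this is immediate. Otherwise the previous $m$ cases give $W_{j-m}\le\xi W_j$, and the claim follows by induction. Since $W_{j_0}=1$ and $\max_iu_i\ge W_{j_1}/n$,
$$\liminf_{\delta\to0}\delta^2\log\max_iu_i\ge(1-\xi)\int_\xi^{1-\xi}x(1-x)\,dx.$$
Applying Lemma 4 and letting $\xi\to0$ sufficiently slowly completes the proof of Theorem 2. □

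## 4 Validity of the numerical method without a grid

### 4.1 Continuity of the efficient influence function

In any dimension, for a bounded Borel function $v$ and finite measures $Q,Q'$,
$$P_{Q,G}|A_Qv-A_{Q'}v|\le2\sup|v|\,\|Q-Q'\|.\tag{9}$$
To see this, let $\sigma(O)$ be the sign of $A_Qv-A_{Q'}v$. The left side is the integral of $\sigma(O)\{v(T)-A_{Q'}v(O)\}$ under $Q\times G$. The same integral under $Q'\times G$ is zero, and the integrand is bounded by $2\sup|v|$.

For the rest of this section $k=2$, $|h|\le1$ and $\Lambda=\Lambda_2(\delta)$.

**Lemma 5** *Let $(Q,G)$ and $(Q',G')$ satisfy (1), with $Q\ll Q'$. Let $f$ and $f'$ be versions of $I_{Q,G}^{-1}h$ and $I_{Q',G'}^{-1}h$ that are bounded by $\Lambda$. Then*
$$P_{Q,G}|A_{Q'}f'-A_Qf|\le2\Lambda(1+\Lambda)\|Q'-Q\|+\Lambda^2\|G'-G\|.$$

**Proof:** Put $e=A_{Q'}f'-A_Qf'$. By (9), $P_{Q,G}|e|\le2\Lambda\|Q'-Q\|$. We have, $Q$-almost everywhere,
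$$I_{Q,G}(f-f')=A_G^\top e+(A_{G'}^\top-A_G^\top)A_{Q'}f'.$$
The last term is bounded by $\Lambda\|G'-G\|$. By self-adjointness, $I_{Q,G}^{-1}$ also has norm at most $\Lambda$ on $L^1(Q)$. Hence $Q|f-f'|\le\Lambda P_{Q,G}|e|+\Lambda^2\|G'-G\|$. Finally, $A_{Q'}f'-A_Qf=e+A_Q(f'-f)$. □

Histogram approximations $(Q_d,G_d)$ of distributions with densities converge in total variation, and $Q\ll Q_d$. If they satisfy (1), Lemma 5 gives $D^*(P_{Q_d,G_d})\to D^*(P)$ in $L^1(P)$. Theorem 1 then gives convergence in $L^2(P)$. This answers the discretization question mentioned in the introduction.

### 4.2 The MLE mapping at a perturbation

Let $P^0=P_{Q^0,G}$ and $P^0_\epsilon=(1-\epsilon)P^0+\epsilon\Delta$, where $0<\epsilon<1$ and $\Delta$ is any distribution of an observation. An MLE $\tilde Q$ at $P^0_\epsilon$ solves the score equations
$$P^0_\epsilon A_{\tilde Q}f=\tilde Qf\quad\text{for all bounded }f.\tag{10}$$
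As in van der Laan et al. (2015), we take a solution as given.

Keeping only the uncensored observations in (10) shows that $\tilde Q\ge(1-\epsilon)\delta Q^0$, so $Q^0\ll\tilde Q$. Suppose $(\tilde Q,G)$ satisfies (1), and let $\tilde f$ be a version of $I_{\tilde Q,G}^{-1}h$ bounded by $\Lambda$. Then $\tilde Q\tilde f=\tilde Qh$ and $P^0A_{\tilde Q}\tilde f=Q^0I_{\tilde Q,G}\tilde f=Q^0h$. Inserting $\tilde f$ in (10) yields
$$\frac{\Psi(\tilde Q)-\Psi(Q^0)}\epsilon=\Delta A_{\tilde Q}\tilde f-Q^0h.\tag{11}$$
The right side is at most $1+\Lambda$ in absolute value, for every $|h|\le1$. It differs from $\Delta D^*(P^0)$ by $\Delta(A_{\tilde Q}\tilde f-A_{Q^0}I_{Q^0,G}^{-1}h)$, which Lemma 5 controls when $d\Delta/dP^0$ is bounded. We have proved the following theorem.

**Theorem 3** *Assume*

**Positivity:** *$Q^0$ and $\tilde Q$ are carried by $\{\pi\ge\delta\}$.*

**Score equations:** *$\tilde Q$ solves (10).*

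*Then $\|\tilde Q-Q^0\|\le(1+\Lambda)\epsilon$. If in addition $d\Delta/dP^0\le M$, then*
$$\left|\frac{\Psi(\tilde Q)-\Psi(Q^0)}\epsilon-\Delta D^*(P^0)\right|\le2\Lambda(1+\Lambda)^2M\epsilon.$$

Suppose $\Delta$ is a bounded kernel of bandwidth $\lambda$, supported where the density of $P^0$ is bounded below. Then $M=O(\lambda^{-2})$ and the error is $O(\epsilon/\lambda^2)$. This confirms the condition $\epsilon/\lambda^2\to0$ anticipated by van der Laan et al. (2015), with no assumption on the density of the MLE.

### 4.3 Sharpness of the bound on the MLE mapping

Let $(Q,G)$ and $h$ be as in Theorem 2, and let $t$ be a support point at which $|I^{-1}h|$ is largest. Put $v=I^{-1}(1_{\{t\}}/Q\{t\})$, so that $Qv=1$. For small $\epsilon$,
$$dQ^0=\frac{1-\epsilon v}{1-\epsilon}\,dQ$$
is a distribution with the same support as $Q$. Let $\Delta$ be the point mass at the uncensored observation of $t$. For every $f$,
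$$P^0_\epsilon A_Qf=Qf-\epsilon\langle v,If\rangle+\epsilon f(t)=Qf.$$
Thus $Q$ solves (10), and by strict concavity it is the unique MLE on its support. By (11), the difference quotient equals $I^{-1}h(t)-Q^0h$. The best constant in the first assertion of Theorem 3 is therefore also $\exp\{(1/6+o(1))\delta^{-2}\}$.

## 5 Example: Three survival times

The conjecture of van der Laan et al. (2015) was motivated by the idea that additional censoring should not make the information operator easier to invert. That argument does not involve the dimension, but its conclusion fails for $k=3$.

Fix $\delta<1/4$ and put $\gamma=(1-\delta)/3$. Let $G$ be a mixture of four uniform distributions. It gives weight $\delta$ to $[1,2]^3$, and weight $\gamma$ to each of the three boxes obtained by replacing one factor by $[0,1/4]$. Then $\pi\ge\delta$ on the unit cube, where at most one coordinate is ever censored. Let $\mathcal Q$ be the set of distributions on the unit cube with density at least $1/2$. It is a complete metric space under total variation.

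**Theorem 4** *The efficient influence function of $Q(T_1>1/2)$ at $P_{Q,G}$ is essentially unbounded for every $Q$ in a dense $G_\delta$ subset of $\mathcal Q$. Moreover, $\Lambda_k(\delta)=\infty$ for all $k\ge3$.*

**Proof:** Let $h=1\{t_1>1/2\}$ and write $I_Q=I_{Q,G}$. We first construct a finite example. Consider the tree of words of length at most $L$ in the letters $1,2,3$, with no two consecutive letters equal. Assign to the empty word a point $t^0\in(1/4,1/2)^3$. Appending the letter $j$ replaces the $j$th coordinate by a previously unused value. Choose this value in $(1/2,1)$ when $j=1$ and the new word has length $L$, and in $(1/4,1/2)$ otherwise. Then $h=1$ at exactly $2^{L-1}$ leaves and at no other point. Two points differ only in coordinate $j$ exactly when they are joined by an edge labelled $j$.

List the points with longer words first. At a leaf, $I_0f=f$. At an internal vertex other than the root, $I_0f$ equals $(\delta+\gamma)f$ plus $\gamma$ times the sum of $f$ over the children. At the root, $\delta+\gamma$ is replaced by $\delta$. Hence
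$$|I_0^{-1}h(t^0)|=\frac\gamma\delta\Big(\frac{2\gamma}{\delta+\gamma}\Big)^{L-1},$$
which tends to infinity with $L$ because $\gamma>\delta$.

Given $M$, Lemma 4 thus provides a distribution $Q_*$ on such a tree with $|I_{Q_*}^{-1}h(t^0)|>M$. Put $v_*=I_{Q_*}^{-1}1_{\{t^0\}}$. By self-adjointness, the pair $(Q_*,v_*)$ satisfies
$$|Q(hv)|>M\,Q|I_Qv|.\tag{12}$$
Let $\mathcal U_M$ consist of those $Q\in\mathcal Q$ for which (12) holds with some bounded Borel function $v$. Since $Q(hv)=\langle I_Q^{-1}h,I_Qv\rangle$, each such $Q$ has $\|I_Q^{-1}h\|_\infty>M$. By (9), the map $Q\mapsto Q|I_Qv|$ is Lipschitz on finite measures, with constant $3\sup|v|$. Therefore $\mathcal U_M$ is open.

To show that it is dense, let $Q_r$ be the distribution of $T+rX$, where $T\sim Q_*$ and $X$ is independent and uniform on the unit cube. Let $v_r$ equal $v_*(t)$ on the cube $t+[0,r]^3$ for each support point $t$, and zero elsewhere. For small $r$, each coordinate of $T+rX$ determines the corresponding coordinates of $T$ and $X$, and neither $h$ nor the censoring indicators change. Both sides of (12) thus have the same values at $(Q_r,v_r)$ as at $(Q_*,v_*)$.

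For $Q\in\mathcal Q$ and $\epsilon\in(0,1)$, put
$$Q'=(1-\epsilon)Q+\tfrac\epsilon2(\mathrm{Leb}+Q_r)\in\mathcal Q,$$
where $\mathrm{Leb}$ is the uniform distribution on the unit cube. Let $E_r$ be the union of the axis-parallel lines that meet one of the small cubes. Because at most one coordinate is censored, both sides of (12) at $(Q',v_r)$ depend only on the restriction of $Q'$ to $E_r$. As $r\to0$, the distance between this restriction and $\frac\epsilon2Q_r$ tends to zero. The two sides of (12) therefore converge to $\epsilon/2$ times their values at $(Q_*,v_*)$. For small $r$ we have $Q'\in\mathcal U_M$, and $\|Q'-Q\|\le2\epsilon$.

By Baire's theorem, $\bigcap_{M\in\mathbb N}\mathcal U_M$ is a dense $G_\delta$ set, and on it $I_Q^{-1}h$ is unbounded. For $k>3$, append constant coordinates that are never censored. □

The same smoothing applies to the examples of Theorem 2, whose points lie in open boxes. Spreading the atoms of $Q$ and $G$ over sufficiently small squares preserves (12), and so does adding a sufficiently small uniform component to $Q$. The constant $1/6$ is thus unchanged if $G$ is required to have a density and $Q$ a density bounded above and away from zero on a square.

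## 6 Discussion

Under (1), the inverse probability weighted gradient for known $G$ is bounded by $1+1/\delta$, and the efficient influence function is its projection onto the tangent space. We have determined how much this projection can increase the supremum norm. With one survival time the bound keeps its order. With two it remains finite but can reach $\exp\{(1/6+o(1))\delta^{-2}\}$. With three it can be infinite, even for a marginal survival probability.

For bivariate data, the numerical method of van der Laan et al. (2015) therefore has an error bound that is uniform over survival distributions. No such bound can have a constant that is polynomial in $1/\delta$ for the sensitivity of the MLE mapping. This is a worst-case statement: since $PD^*(P)^2\le1/\delta$, the very large values occur on very rare observations, and our examples use masses of widely different sizes. It would be useful to know how the bound improves when the ratio of the largest to the smallest value of the density is restricted. For three survival times, the value of $\delta$ at which $\Lambda_3(\delta)$ becomes finite lies between $1/4$ and $1/2$, and we have not determined it.
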